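# The Cost of Combining Edge and Element Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the element connectivity problem, the vertices of an undirected graph are terminals or nonterminals. One must buy a cheapest subgraph in which each pair of terminals survives a prescribed number of failures of edges and nonterminals. Fleischer, Jain and Williamson gave a 2-approximation algorithm, matching Jain's guarantee for edge connectivity. We ask whether the factor 2 survives when one network must meet requirements of both kinds.

It does not, unless P = NP. For some constant $\gamma>0$, the combined problem is NP-hard to approximate within $2+\gamma$, even when all requirements are bounded by a large constant. Its setpair relaxation has integrality gap exactly 4. With two terminals and unbounded requirements, each requirement alone is a minimum-cost flow problem, yet the best possible ratio for both together is exactly 2.

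More generally, suppose that requirements are imposed at $L$ fixed positive nonterminal capacities. Then the integrality gap is exactly $2L$, and the best ratio for two terminals is exactly $L$ unless P = NP. We use this to classify the trade-offs between node and link failures that follow a fixed sequence of positive integer exchange rates. Unless P = NP, only those with a single rate admit a 2-approximation.

## 1 Introduction

Survivable network design asks for a cheapest subgraph of an undirected graph in which prescribed pairs of *terminals* stay connected after failures. In the edge connectivity problem, only edges fail. In the *element connectivity problem* (ELC) of Jain, Măndoiu, Vazirani and Williamson [11], nonterminals can fail too. A pair with requirement $r$ must then survive any $r-1$ failures of either kind.

Element connectivity thus counts a failed router as exactly one failed link. A designer may prefer to budget the two separately, asking for example that a pair survive any five link failures and also any two failures of arbitrary kind. This is an edge connectivity requirement together with an element connectivity requirement. Each has a 2-approximation algorithm, and the two algorithms are the same iterative rounding procedure. Can that guarantee be had for both requirements at once?

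We study the question in the following form. For a *capacity* $\beta\in\{1,2,\dots,\infty\}$, let $\lambda^\beta_H(i,j)$ be the largest number of edge-disjoint $i$–$j$ paths in $H$ such that each nonterminal lies on at most $\beta$ of them. Thus $\lambda^1$ is element connectivity and $\lambda^\infty$ is edge connectivity.

Fix a set $B$ of $L$ capacities. An instance of **ELC($B$)** consists of a graph with nonnegative edge costs, a set of terminals, and an integer $r^\beta_{ij}$ for each pair of terminals and each $\beta\in B$. The goal is a cheapest subgraph $H$ with $\lambda^\beta_H(i,j)\ge r^\beta_{ij}$ for all $i,j,\beta$. The question above concerns $B=\{1,\infty\}$.

### 1.1 Related Work

Jain [10] obtained ratio 2 for edge connectivity. Fleischer, Jain and Williamson [8], and Cheriyan, Vempala and Vetta [5], extended his method to element connectivity. The formulation in [8] derives from Stoer [20], whose general model specifies edge and node survivability separately.

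For ELC($B$), the only lower bound we know of is the factor $96/95$ inherited from the Steiner tree problem [6]. We know of no earlier hardness result for two terminals. Vertex connectivity is much harder [15], but those reductions place the terminals of one pair in the separators of another, which cannot happen here.

Some other failure models are hard for a single pair. Deciding whether $a$ vertices and $b$ edges can separate two given vertices is NP-hard; see Bonnet and Cabello [4]. Adjiashvili et al. [1] prove polylogarithmic hardness for preserving $\ell$ disjoint paths after one vulnerable edge fails. These requirements are not convex in the sense of Section 6, while those of ELC($B$) are.

The closest technique is that of Khodaverdian, Weitz, Wu and Yosef [13]. They show that buying a path in each of $L$ arbitrary subgraphs of a common graph is NP-hard to approximate within $L-\epsilon$; see also [12]. Our Lemma 4.2 is a version of their construction, which in turn builds on Feige's multi-prover system [7].

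We also use two familiar devices. One replaces an arc in a cut problem by three undirected edges; see Picard and Ratliff [18]. The other disables a vertex by saturating it with a free path, as in [15, 16].

### 1.2 Our Contribution

Solving each capacity separately gives ratio $2L$ for ELC($B$), and ratio $L$ for two terminals. Our results are the following lower bounds, for every fixed $B$.

- For two terminals, ratio $L-\epsilon$ is NP-hard (Theorem 3.4). In particular, consider the cheapest subgraph that contains $k$ edge-disjoint $s$–$t$ paths and also $\ell$ internally vertex-disjoint ones, with $k$ and $\ell$ in the input. Unless P = NP, the union of two minimum-cost flows has the best possible constant ratio.
- For general instances, ratio $(1+\gamma)L$ is NP-hard, where $\gamma>0$ is an absolute constant (Theorem 3.5).
- The setpair relaxation has integrality gap exactly $2L$ (Theorem 7.1).

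The first two results use polynomially large requirements. For $B=\{1,\infty\}$, a separate construction gives hardness $2+\gamma$ with requirements bounded by a constant (Theorem 3.6).

We then let the required edge connectivity depend on the number of failed nonterminals, decreasing according to a fixed sequence of positive integer rates. Theorem 6.1 classifies these sequences. Unless P = NP, a 2-approximation exists exactly when there is one rate, which is the case covered by [8].

The main new step is Lemma 4.1. Raising $\beta$ only enlarges the set of admissible flows, so one might expect the flow problems at different capacities to be closely related. The lemma shows that, up to additive constants, a single undirected graph can imitate an *arbitrary directed graph at each capacity*.

We do not determine the best ratio for many terminals, which lies between $(1+\gamma)L$ and $2L$. Proving that $2L$ is optimal would also prove that 2 is optimal for a single capacity.

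Section 2 collects notation and known results. Section 3 gives the algorithms, states the main construction and derives hardness from it. Section 4 carries out that construction. Section 5 treats bounded requirements, Section 6 gives the classification, and Section 7 gives the integrality gap examples.

## 2 Preliminaries

Let $G=(V,E)$ have terminals $R$ and nonterminals $Q=V-R$. A *setpair* is a pair $(S,S')$ of disjoint vertex sets whose *boundary* $V-S-S'$ lies in $Q$. For $x\in[0,1]^E$, let $x(S,S')$ be the total $x$-value of the edges between $S$ and $S'$. With the convention $\infty\cdot0=0$, define

$$\lambda^\beta_x(i,j)=\min\{\,x(S,S')+\beta\,|V-S-S'| \;:\; (S,S')\text{ a setpair},\ i\in S,\ j\in S'\,\}. \tag{1}$$

We call the expression being minimized the *value* of the setpair. By the max-flow min-cut theorem, (1) is the maximum $i$–$j$ flow with edge capacities $x$ and capacity $\beta$ at each nonterminal. For the incidence vector of $H$, it equals $\lambda^\beta_H(i,j)$.

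All our constructions have costs 0 and 1. Edges of cost 0 are *free*, and we assume that every solution contains them. Subdividing a free edge by a nonterminal changes no $\lambda^\beta$, so parallel free edges can always be eliminated. Infeasible instances of ELC($B$) are detected by flow computations, and we give them optimum $\infty$.

An integer function $f$ on setpairs is *weakly two-supermodular* if $f(S,S')+f(T,T')$ is always at most one of

$$f(S\cup T,S'\cap T')+f(S\cap T,S'\cup T'),\qquad f(S\cap T',S'\cup T)+f(S'\cap T,S\cup T').$$

**Theorem 2.1 (Fleischer, Jain and Williamson [8]).** *Let $f$ be weakly two-supermodular, and suppose that the linear program $\min\{c\cdot x: x(S,S')\ge f(S,S'),\ 0\le x\le1\}$ is feasible. Given polynomial-time separation oracles for this program and its residual programs, an integral solution of at most twice its optimal value can be found in polynomial time.*

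A *label cover* instance consists of a simple bipartite graph with edge set $M$ and no isolated vertices, an alphabet $\Sigma$, and a relation $C_e\subseteq\Sigma\times\Sigma$ for each $e\in M$. A labeling of the vertices satisfies $e$ if the labels of its left and right ends form a pair in $C_e$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

**Theorem 2.2 ([2, 19]; see [7] for the degree bound).** *For each $\eta>0$, a 3SAT formula can be turned in polynomial time into a label cover instance that has value 1 if the formula is satisfiable, and value at most $\eta$ otherwise. The alphabet size and the degrees are bounded by a function of $\eta$.*

In *tree augmentation*, we are given a tree and a set of vertex pairs called *links*. A link covers the edges on the tree path between its ends, and a *cover* is a set of links covering every tree edge. The next lemma is the reduction of Frederickson and JáJá [9], whose gap version is due to [15]. We include the argument because we need details of the instances.

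**Lemma 2.3.** *There is a constant $\gamma>0$ for which a 3SAT formula can be turned in polynomial time into a rooted tree and a set of links with the following properties.*

1. *Links join leaves. Each leaf meets $O(1)$ links, and the subtree below each edge has $O(1)$ vertices.*
2. *The links are partitioned into $m$ classes of size $O(1)$, and there are at most $3m$ links.*
3. *If the formula is satisfiable, some cover has exactly one link from each class. Otherwise, every cover has at least $(1+2\gamma)m$ links.*

**Proof.** Petrank [17] gives constants $C$ and $\xi>0$ and a reduction to three-dimensional matching on sets $X,Y,Z$ of size $n$, with each element in at most $C$ triples. There is a perfect matching if the formula is satisfiable. Otherwise, every matching has at most $(1-\xi)n$ triples. We may assume that each element lies in some triple.

Let $\mathcal T$ be the set of triples. The children of the root are the elements of $X\cup Y\cup Z$. For each $\tau=(x,y,z)\in\mathcal T$, give $x$ two children $a_\tau,b_\tau$, and add the links $a_\tau b_\tau$, $a_\tau y$ and $b_\tau z$. The classes are $\{a_\tau b_\tau,a_\tau y\}$ for each $\tau$, and $\{b_\tau z:\tau\ni z\}$ for each $z$. Thus $m=|\mathcal T|+n\le(C+1)n$, and properties 1 and 2 hold.

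Given a perfect matching, take $a_\tau y$ and $b_\tau z$ for its triples and $a_\tau b_\tau$ for the other triples. This is a cover with one link per class.

Conversely, a cover contains at least one link of each triple, and if it contains only one, that link is $a_\tau b_\tau$. So the triples with two or more chosen links contain all $3n$ elements. Suppose there are $n+d$ such triples. Deleting at most $3d$ of them leaves a matching, so $d\ge\xi n/2$ if the formula is unsatisfiable. The cover has at least $m+d$ links, and we can take $\gamma=\xi/(4C+4)$. ■

This constant $\gamma$ is fixed for the rest of the paper.

## 3 Connectivity at Several Capacities

### 3.1 Formulation

Let $f^\beta(S,S')$ be the largest $r^\beta_{ij}$ with $i\in S$ and $j\in S'$, or 0 if there is no such pair of terminals. By (1), the solutions of ELC($B$) are the integral solutions of

$$\begin{array}{ll}\min & \sum_{e\in E} c(e)x(e)\\ \text{s.t.} & x(S,S')\ \ge\ f^\beta(S,S')-\beta\,|V-S-S'|\quad\text{for all setpairs }(S,S')\text{ and all }\beta\in B,\\ & 0\le x\le 1.\end{array}\tag{LP}$$

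### 3.2 Approximation Algorithms

**Proposition 3.1.** *A solution of ELC($B$) costing at most $2L$ times the optimum of (LP) can be found in polynomial time. For two terminals, the factor is $L$.*

**Proof.** Fix $\beta\in B$. If $\beta=\infty$, replace it by the largest requirement, which does not change the feasible region. It is shown in [8] that $f^\beta$ is weakly two-supermodular, and that $|V-S-S'|$ satisfies both defining inequalities with equality. Hence $f^\beta-\beta|V-S-S'|$ is weakly two-supermodular. Maximum flows provide the separation oracles.

By Theorem 2.1, the requirements at capacity $\beta$ can be met at no more than twice the optimum of (LP). For two terminals, an integral minimum-cost flow meets them at no more than that optimum. Output the union of these solutions over $\beta\in B$. ■

### 3.3 A Two-Terminal Gadget

Except in Section 5, our lower bounds for fixed $B$ rest on one construction, which is proved in Section 4.

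**Theorem 3.2.** *Fix $B$ with $|B|=L$. From a label cover instance, one can compute in polynomial time a simple graph $\Gamma$ with exactly two terminals $s,t$ and costs in $\{0,1\}$, together with positive integers $N$ and $K_\beta$ for $\beta\in B$, having the properties below. Here $\Gamma_0$ is the subgraph of free edges, and a set $F$ of unit-cost edges* raises *$\beta$ if $\lambda^\beta_{\Gamma_0+F}(s,t)>K_\beta$.*

(a) *$\lambda^\beta_{\Gamma_0}(s,t)=K_\beta$ for all $\beta\in B$.*

(b) *If the instance has value 1, some set of $N$ edges raises every $\beta\in B$.*

(c) *If the instance has value at most $\eta$, a set that raises $p$ capacities has at least $(1-\eta L)pN$ edges.*

(d) *Suppose that every $C_e$ is the graph of a bijection. Then for each $\theta\in[0,1]$ there is a fractional solution $x$ of cost $\theta N$ with $\lambda^\beta_x(s,t)\ge K_\beta+\theta$ for all $\beta\in B$.*

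We will use copies of $\Gamma$ and $\Gamma_0$ as the edges of a larger network.

**Lemma 3.3.** *Suppose $G$ is a union of two-terminal graphs that share no edges and no nonterminals. Then $\lambda^\beta_x(i,j)$ is the minimum $i$–$j$ cut in the multigraph on $R$ that has one edge for each piece, weighted by $\lambda^\beta_x$ within that piece.*

**Proof.** A setpair partitions $R$. Once that partition is fixed, the minimization in (1) splits over the pieces. A piece contributes 0 if its terminals are on the same side, and its own $\lambda^\beta_x$ otherwise. ■

### 3.4 Implications for Approximability

**Theorem 3.4.** *For every fixed set $B$ of $L\ge2$ capacities and every $\epsilon>0$, ELC($B$) with two terminals is NP-hard to approximate within $L-\epsilon$.*

**Proof.** Apply Theorem 3.2 to the instance of Theorem 2.2, with $\eta<\epsilon/L^2$, and set $r^\beta_{st}=K_\beta+1$. If the formula is satisfiable, the optimum is at most $N$. Otherwise, it is at least $(1-\eta L)LN>(L-\epsilon)N$. ■

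For $L=2$, this does not yet exclude a 2-approximation. To do so, we make every capacity solve a tree augmentation problem.

**Theorem 3.5.** *For every fixed set $B$ of $L$ capacities, ELC($B$) is NP-hard to approximate within $(1+\gamma)L$. This holds even if all pairs of terminals have the same requirements.*

**Proof.** Apply Theorem 2.2 and Lemma 2.3 to the same formula, and build $\Gamma$. Let $n$ be the number of links, let $n_f$ be the number of links covering the tree edge $f$, and put $\Lambda=2n+1$.

The terminals are the vertices of the tree. Replace each link by a copy of $\Gamma$. Replace each tree edge $f$ by $\Lambda-n_f$ parallel copies of $\Gamma_0$. Give every pair of terminals the requirements $r^\beta=\Lambda K_\beta+1$.

We examine cuts using Lemma 3.3. A partition of the terminals that cuts two or more tree edges has weight at least
$$2(\Lambda-n)K_\beta=(\Lambda+1)K_\beta\ge r^\beta .$$
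The partition that cuts only $f$ is crossed by exactly $\Lambda$ pieces. It therefore has weight at least $r^\beta$ if and only if $\beta$ is raised in the copy of some link covering $f$. So a solution is feasible exactly when, for each $\beta$, the links whose copies raise $\beta$ form a cover.

If the formula is satisfiable, (b) gives a solution of cost $mN$. Otherwise, let $p_g$ be the number of capacities that a feasible solution raises in the copy of link $g$. Then $\sum_g p_g\ge L(1+2\gamma)m$. By (c), the solution costs at least $(1-\eta L)(1+2\gamma)LmN$, which exceeds $(1+\gamma)LmN$ for small enough $\eta$. ■

The requirements in these two theorems grow with the instance. For the combination of edge and element connectivity, Section 5 proves the following.

**Theorem 3.6.** *There is a constant $k_0$ such that ELC($\{1,\infty\}$) with all requirements at most $k_0$ is NP-hard to approximate within $2+\gamma$.*

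## 4 Proof of Theorem 3.2

We first show how one undirected graph can imitate $L$ unrelated digraphs. We then choose digraphs whose paths can share many edges only if the label cover instance has large value.

Let $W$ be a set containing $s$ and $t$, and let $P$ be a set of undirected edges on $W-\{s,t\}$. For each $\beta\in B$, let $A_\beta$ be a set of arcs on $W$. For $S\subseteq W$, write $d^+_\beta(S)$ for the number of arcs of $A_\beta$ leaving $S$, and $\delta_P(S)$ for the set of edges of $P$ with exactly one end in $S$.

**Lemma 4.1 (Simulation Lemma).** *There is a simple graph $\Gamma$ whose only terminals are $s,t$ and whose edges are a copy of $P$ together with free edges, and there are positive integers $K_\beta$, with the following property. For every $\beta\in B$ and every $x$ with values in $[0,1]$ that equals 1 on the free edges,*

$$\lambda^\beta_x(s,t)=K_\beta+\min_{s\in S\subseteq W-t}\big(2d^+_\beta(S)+x(\delta_P(S))\big). \tag{2}$$

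*The construction takes time polynomial in $|W|$, $L$ and the largest finite capacity in $B$.*

**Proof.** We temporarily allow *relays*, which are vertices that, like terminals, cannot lie in the boundary of a setpair. The vertices of $W-\{s,t\}$ are relays. Consider setpairs with $s$ on the first side and $t$ on the second. For a relay or terminal $w$, let $\chi_w=1$ if $w$ is on the first side, and $\chi_w=0$ otherwise.

*Valves.* A *valve of width $h$* between two relays or terminals is a new nonterminal joined to each of them by $h$ parallel free edges. When placed optimally, it contributes $\min(\beta,h)$ to the value of a setpair that separates its two neighbors. It contributes 0 otherwise.

List the capacities as $\beta_1<\dots<\beta_L$, and put $\beta_0=0$. On $B$, the function
$$\min(\beta,\beta_{j-1}+1)-\min(\beta,\beta_{j-1})$$
is the indicator of $\beta\ge\beta_j$. Every function $\Delta:B\to\mathbb Z$ is an integer combination of these indicators. Hence $\Delta=b-a$, where $a$ and $b$ are sums of functions of the form $\min(\beta,h)$.

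*Ties.* To *tie* a relay $w$ with $\Delta$, join it to $s$ by the valves making up $a$, and to $t$ by the valves making up $b$. These contribute
$$a(\beta)(1-\chi_w)+b(\beta)\chi_w=a(\beta)+\Delta(\beta)\chi_w .$$
So we can add any term $\Delta(\beta)\chi_w$ to the value, at the price of a constant that depends only on $\beta$. For $w\in\{s,t\}$, such a term is already constant and no tie is needed.

*Arcs.* Fix $\beta^*\in B$ and an arc $(u,v)\in A_{\beta^*}$. Add a new relay $z$ and free edges $zu$ and $zv$. Then add ties with the following values of $\Delta$.

| | $z$ | $u$ | $v$ |
|---|---|---|---|
| $\beta=\beta^*$ | 0 | 1 | −1 |
| $\beta\ne\beta^*$ | 2 | −1 | −1 |

Put $\nu=\chi_u+\chi_v$. The two edges contribute $\nu$ if $\chi_z=0$, and $2-\nu$ if $\chi_z=1$. Minimize over $\chi_z$ and ignore constants. At $\beta=\beta^*$, the total contribution is
$$\min(\nu,2-\nu)+\chi_u-\chi_v=2\chi_u(1-\chi_v).$$
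At any other $\beta\in B$, it is
$$\min(\nu,4-\nu)-\nu=0 .$$

Do this for every $\beta^*$ and every arc of $A_{\beta^*}$. The pieces meet only in $W$, so their contributions add once the sides of the vertices in $W$ are fixed. This proves (2) for some integers $K_\beta$. Adding valves of width 1 between $s$ and $t$ makes all $K_\beta$ positive.

*Removing the relays.* First subdivide every free edge. Then replace each relay $w$ by a free clique of nonterminals $w_e$, one for each edge $e$ at $w$, and attach $e$ to $w_e$. The resulting graph is simple.

Contracting the cliques turns a flow in the new graph into a flow in the old one. Conversely, decompose an acyclic flow in the old graph into paths. Send a path that enters $w$ on $e$ and leaves on $e'$ along the edge $w_ew_{e'}$. The load on $w_e$, and on each clique edge at $w_e$, is at most $x(e)\le1\le\beta$. So the maximum flow is unchanged. ■

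The minimum in (2) is the maximum $s$–$t$ flow in the mixed graph that has the arcs $A_\beta$ with capacity 2 and the edges $P$ with capacities $x$. In particular, a set $F\subseteq P$ raises $\beta$ exactly when $A_\beta\cup F$ contains an $s$–$t$ path.

We now choose the digraphs, following [13]. Regard the capacities as players $1,\dots,L$, and make these definitions.

- A *test* is a tuple $(e_{ij})_{i<j}$ of label cover edges. There are $N=|M|^{\binom L2}$ tests.
- The *question* of player $i$ in a test lists the left end of $e_{ij}$ for each $j>i$, and the right end of $e_{ji}$ for each $j<i$.
- An *answer* of player $i$ is a list of labels $(a_{ij})_{j\ne i}$.
- An *item* is a test together with an answer for each player, such that $(a_{ij},a_{ji})\in C_{e_{ij}}$ for all $i<j$.

For each item $\pi$, put two vertices $\pi^-,\pi^+$ in $W$ and a unit-cost edge $\pi^-\pi^+$ in $P$.

To define the arcs of player $i$, order the tests so that those asking player $i$ the same question are consecutive. Add an arc from $s$ to $\pi^-$ for each item $\pi$ of the first test, and an arc from $\pi^+$ to $t$ for each item $\pi$ of the last test. Now let $\pi$ be an item of one test and $\sigma$ an item of the next. Add the arc $(\pi^+,\sigma^-)$, unless player $i$ has the same question but different answers in $\pi$ and $\sigma$.

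An $s$–$t$ path for player $i$ uses exactly one item from each test. These items agree with a *strategy*, that is, a map from the player's questions to answers. Conversely, any choice of one item per test that agrees with a strategy gives a path.

**Lemma 4.2.** *If the label cover instance has value 1, some $N$ items give every player a path. If it has value at most $\eta$, a path of one player and a path of another share at most $\eta N$ items.*

**Proof.** A labeling that satisfies all edges determines one item per test, and these items agree with a strategy for each player.

For the second claim, take paths of players $i<j$ and their strategies. Fix all coordinates of a test except $e_{ij}$. The label $a_{ij}$ chosen by player $i$ then depends only on the left end of $e_{ij}$, and the label $a_{ji}$ chosen by player $j$ depends only on its right end. These labels form a labeling, so they satisfy at most $\eta|M|$ choices of $e_{ij}$. The paths can share an item only at such a choice. Summing over the fixed coordinates gives the bound. ■

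**Proof of Theorem 3.2.** Apply Lemma 4.1 to these digraphs. Without items there is no path, which gives (a). Part (b) is the first claim of Lemma 4.2. By its second claim, the paths of $p$ players use at least $pN-\binom p2\eta N\ge(1-\eta L)pN$ items, which gives (c).

For (d), each test has $I=|\Sigma|^{\binom L2}$ items, and each answer of a given player occurs in equally many of them. So the arcs between consecutive tests form a regular bipartite graph. A flow of value $\theta$ can therefore be spread evenly over the items of every test. Put $x=\theta/I$ on each item edge and apply (2). ■

When the number of capacities is unbounded, the Simulation Lemma gives the same lower bound that [15] proves for vertex connectivity.

**Corollary 4.3.** *Suppose that $B=\{1,\dots,L\}$ with $L$ part of the input. For every $\epsilon>0$, ELC($B$) with two terminals has no $2^{\log^{1-\epsilon}n}$-approximation on $n$-vertex graphs, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

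**Proof.** This bound holds for Min-Rep [14]. That problem asks for the fewest vertex–label pairs such that each edge $e=uv$ has chosen pairs $(u,a)$ and $(v,b)$ with $(a,b)\in C_e$. Make each vertex–label pair a unit-cost edge of $P$, and give each $e=uv$ its own capacity. Its arcs are $s\to(u,a)^-$, $(u,a)^+\to(v,b)^-$ and $(v,b)^+\to t$, for all $(a,b)\in C_e$. With requirements $K_\beta+1$, Lemma 4.1 gives an instance of polynomial size with the same solutions and costs. ■

## 5 Bounded Requirements

This section proves Theorem 3.6. We replace the one large flow in $\Gamma$ by many flows of constant size. The left vertices of a label cover instance receive element requirements, and the right vertices receive edge requirements.

### 5.1 The Construction

Apply Lemma 2.3 and Theorem 2.2, with $\eta=\gamma/4$, to the same formula.

*Items and chains.* An *item* is now a tuple $\pi=(g,e,a,b)$, where $g$ is a link, $e\in M$ and $(a,b)\in C_e$. It is represented by a unit-cost edge between two new nonterminals $\pi^-$ and $\pi^+$, called its *ends*.

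Let $g$ be a link, and let $w$ be a label cover vertex with incident edges $e_1,\dots,e_d$. The *chain* $(g,w)$ consists of the items with link $g$ and an edge at $w$.

- Its *entries* are the vertices $\pi^-$ of its items on $e_1$.
- Its *exits* are the vertices $\pi^+$ of its items on $e_d$.
- Its *arcs* are the pairs $(\pi^+,\sigma^-)$ such that $\pi$ is on some $e_h$, $\sigma$ is on $e_{h+1}$, and the two give $w$ the same label.

A set $F$ of items *serves* $(g,w)$ if there is a label such that, for each $h$, $F$ contains an item of the chain on $e_h$ giving $w$ that label. Equivalently, $F$ and the arcs contain a path in the chain from an entry to an exit. This equivalence also holds if the arcs are undirected, because a path cannot change labels and must use an item on each $e_h$.

*The element part.* For each left vertex $u$, take a copy $T_u$ of the tree, and identify all the roots with one vertex $\rho$. All tree vertices are terminals. For each link $g$, with leaves $y,y'$ in $T_u$, add the following free edges.

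- Join $y$ to each entry of $(g,u)$, and join $y'$ to each exit.
- Add an edge for each arc of $(g,u)$.
- For each end in $(g,u)$, create a new nonterminal, its *shield*, and join the shield to $y$ and $y'$.

Call these edges and the item edges *light*. An end together with its shield is a *port*. Let $D$ be a constant that bounds the number of light edges at any port and at any leaf.

Next, add $D$ parallel free edges between each end and its shield, between each shield and $\rho$, and between each leaf and $\rho$.

For a tree edge $f$, let $U_f$ be the set of tree vertices below $f$, and let $Z_f$ be the set of shields adjacent to $U_f$. Put
$$k_f=D\cdot(\text{number of leaves in }U_f)+|Z_f| .$$
Choose a constant $\Lambda>\max_f k_f$, and realize each tree edge by $\Lambda$ parallel free edges. The two endpoints of $f$ receive element requirement $\Lambda+k_f+1$.

*The edge part.* For a class $c$ and a right vertex $v$, let $O_{c,v}$ be the set of ports in the chains $(g,v)$ with $g\in c$. These sets partition the ports. No free edge so far joins two ports of the same set, because distinct label cover edges at a left vertex have distinct right ends.

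For each set $O=O_{c,v}$, create a terminal $s=s_{c,v}$ and add the following free edges. An edge at a port is always attached to its shield.

1. Join $s$ to each port $w\in O$ by as many edges as there are free edges already leaving $w$.
2. For each arc $(w,w')$ of a chain $(g,v)$ with $g\in c$, add the edges $ww'$, $w\rho$ and $sw'$.
3. Join $s$ to each entry of these chains, and join each exit to $\rho$.

Let $K_{c,v}$ be the number of edges added in step 1 plus the number of arcs in step 2. The pair $s_{c,v},\rho$ receives edge requirement $K_{c,v}+1$.

All other requirements are 0. By the bounds in Theorem 2.2 and Lemma 2.3, every requirement is at most a constant $k_0$.

### 5.2 Proof of Theorem 3.6

Let $F$ be the set of items bought.

**Lemma 5.1.** *The requirement of an edge $f$ of $T_u$ is met if and only if $F$ serves $(g,u)$ for some link $g$ covering $f$.*

**Proof.** Consider a setpair that separates the endpoints of $f$, with $\beta=1$. If it cuts a second tree edge, its value is at least $2\Lambda\ge\Lambda+k_f+1$. Otherwise, it separates $U_f$ from all other tree vertices. It then pays $\Lambda$ for $f$ and $D$ for each leaf of $U_f$. It also pays at least 1 for each shield in $Z_f$, since that shield is adjacent to both $U_f$ and $\rho$.

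A served chain of a link covering $f$ gives one more path across the setpair. This path avoids all the shields and edges just counted, so the requirement is met.

Now suppose that no such chain is served. Take $Z_f$ as the boundary. Let $S$ consist of $U_f$ and all ends that can be reached from $U_f$ along free light edges and bought items, passing only through ends. The shields of these ends lie in $Z_f$. None of these ends is adjacent to a leaf outside $U_f$, since that would give a served chain of a link covering $f$. So the setpair $(S,V-S-Z_f)$ has value exactly $\Lambda+k_f$. ■

**Lemma 5.2.** *The requirement of $s_{c,v}$ is met if and only if $F$ serves $(g,v)$ for some $g\in c$.*

**Proof.** Write $s=s_{c,v}$ and $O=O_{c,v}$, and consider edge cuts separating $s$ from $\rho$. An end has $D$ edges to its shield and at most $D$ other edges. Moving it to the side of its shield does not increase a cut, so we may contract each port.

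Apart from $\rho$, the neighbors of $O+s$ are leaves and other ports. Each of them has at most $D$ edges to $O+s$, and at least $D$ edges to $\rho$. Hence moving all vertices outside $O+s$ to the side of $\rho$ does not increase a cut. It suffices to consider the sets $S+s$ with $S\subseteq O$.

The edges of step 1, together with the free edges they were matched with, contribute the same amount for every $S$. The three edges of an arc $(w,w')$ contribute 3 if $w\in S$ and $w'\notin S$, and contribute 1 otherwise. So the size of the cut is

$$K_{c,v}+2\,\#\{\text{arcs leaving }S\}+\#\{\text{entries outside }S\}+\#\{\text{exits in }S\}+\#\{\text{items of }F\text{ crossing }S\}.$$

This exceeds $K_{c,v}$ for every $S$ exactly when the arcs and $F$ contain a path from an entry to an exit. ■

**Proof of Theorem 3.6.** Suppose the formula is satisfiable. Take a cover with one link per class, and a labeling that satisfies all edges. For each link of the cover, buy the $|M|$ items that agree with the labeling. By the two lemmas, this solution is feasible, and it costs $m|M|$.

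Suppose the formula is unsatisfiable, and let $F$ be feasible. Fix a link $g$. For each $w$ such that $F$ serves $(g,w)$, choose a label and $\deg(w)$ items that witness this. An item is chosen twice only if the chosen labels satisfy its edge, which happens for at most $\eta|M|$ edges. So the number of items of $F$ with link $g$ is at least
$$\sum_{w:\ (g,w)\text{ served}}\deg(w)-\eta|M| .$$

By Lemma 5.1, each left vertex is served for at least $(1+2\gamma)m$ links. By Lemma 5.2, each right vertex is served for at least $m$ links. Summing over the at most $3m$ links gives
$$|F|\ge(2+2\gamma-3\eta)\,m|M|>(2+\gamma)\,m|M| .\qquad ■$$

## 6 General Trade-offs between Node and Link Failures

Give each pair of terminals a *profile* $r_{ij}:\{0,\dots,|Q|\}\to\mathbb Z$, and require
$$\lambda^\infty_{H-X}(i,j)\ge r_{ij}(|X|)\qquad\text{for all }X\subseteq Q .$$
The decrement $r_{ij}(q-1)-r_{ij}(q)$ is the number of link failures that the $q$th node failure is worth. Element connectivity is the case in which every decrement is 1.

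A *rate sequence* is a sequence $\mathbf b=(b_1,\dots,b_L)$ of positive integers in which consecutive terms differ. A profile has *type* $\mathbf b$ if its decrements consist of a run of $b_1$'s, then a run of $b_2$'s, and so on. The run lengths are part of the input, may depend on the pair, and may be zero. Let SND($\mathbf b$) be the minimum-cost design problem with profiles of type $\mathbf b$.

**Theorem 6.1.** *Fix a rate sequence $\mathbf b$ of length $L$.*

(i) *If $\mathbf b$ is decreasing, then SND($\mathbf b$) has a $2L$-approximation and is NP-hard to approximate within $(1+\gamma)L$. For two terminals it has an $L$-approximation, and for $L\ge2$ every smaller constant ratio is NP-hard.*

(ii) *If $\mathbf b$ is not decreasing, it is NP-hard to decide whether the optimum of a feasible instance is positive, even with two terminals. So no finite ratio is achievable unless P = NP.*

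*Consequently, if P ≠ NP, then SND($\mathbf b$) has a 2-approximation if and only if $L=1$.*

**Proof.** (i) Let $B=\{b_1,\dots,b_L\}$. By (1),
$$\lambda^\beta_H(i,j)=\min_{X\subseteq Q}\big(\lambda^\infty_{H-X}(i,j)+\beta|X|\big).$$
So requirements $r^\beta$, for $\beta\in B$, are equivalent to the profile $\max_{\beta\in B}(r^\beta-\beta q)$.

A profile $r$ of type $\mathbf b$ is convex and has all its decrements in $B$. It therefore has this form, with $r^\beta=\min_q(r(q)+\beta q)$. Proposition 3.1 now gives the algorithms.

For the lower bounds, let $\mu=\prod_{i<j}(b_i-b_j)$, and add $\mu-1$ copies of $\Gamma_0$ in parallel to $\Gamma$. By Lemma 3.3, Theorem 3.2 still holds, with each $K_\beta$ multiplied by $\mu$. All requirements in the proofs of Theorems 3.4 and 3.5 are then congruent to 1 modulo $\mu$. So any two of the lines $r^\beta-\beta q$ meet at an integer $q$, and their maximum is a profile of type $\mathbf b$.

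(ii) Some rate $a$ is followed by a larger rate $b$. We adapt the reduction from Clique in [4]. Let $(V_0,E_0)$ be a graph with $m\ge1$ edges, and let $2\le k\le|V_0|$. Build a graph $J$ of free edges, with terminals $s$ and $t$, as follows.

- For each $u\in V_0$, create $m$ nonterminals, the *guards* of $u$. Join each guard to $s$ by $m+a$ edges and to $t$ by $a$ edges.
- For each $e=uv\in E_0$, create a nonterminal $z_e$ adjacent to $t$ and to all guards of $u$ and $v$.

Subdivide the parallel edges, and let $n=m|V_0|$ be the number of guards. We use the following profile of type $\mathbf b$:
$$r(q)=a(n-q)+m-\tbinom k2+1-(b-a)\max(0,\,q-km).$$

For a set $X$ of guards, let $U$ be the set of vertices all of whose guards lie in $X$. Let $e(U)$ be the number of edges inside $U$. Then
$$\lambda^\infty_{J-X}(s,t)=a(n-|X|)+m-e(U).$$
Indeed, each surviving guard carries $a$ paths to $t$ that avoid the vertices $z_e$, and each $z_e$ with $e$ not inside $U$ carries one more. No other edge at $t$ lies on an $s$–$t$ path.

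Each nonterminal other than a guard lies on at most one of these paths, and each decrement of $r$ is at least 1. So it suffices to check sets of guards. The condition for such a set $X$ is
$$e(U)\le\tbinom k2-1+(b-a)\max(0,\,|X|-km).$$

If $|U|>k$, then $|X|\ge(k+1)m$, so the right side is at least $m$ and the condition holds. If $|U|\le k$, the condition can fail only when $U$ is a $k$-clique, and then only by 1. It does fail when $X$ is the set of guards of a $k$-clique.

Finally, add an edge $st$ of cost 1. The instance is feasible. Its optimum is 1 if there is a $k$-clique, and 0 otherwise. ■

## 7 Tight Examples for the Relaxation

For a single capacity, a cycle with $x=1/2$ shows that the integrality gap is 2. Replacing each edge of that cycle by $\Gamma$ multiplies the gap by $L$.

**Theorem 7.1.** *Fix a set $B$ of $L$ capacities and $\epsilon>0$. For each $h\ge2$, there is an instance with $h$ terminals on which (LP) has integrality gap at least $(2-2/h)L-\epsilon$. Its requirements are the same for all pairs and depend only on $B$ and $\epsilon$. Hence the integrality gap of (LP) is exactly $2L$, and exactly $L$ for two terminals.*

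**Proof.** We use the CHSH game over a prime field $\mathbb F_q$; see [3]. Both sides of the bipartite graph, and the alphabet, are copies of $\mathbb F_q$. Every pair $uv$ is an edge, and it accepts the labels $(a,b)$ with $a+b=uv$. Each of these relations is the graph of a bijection.

Fix a labeling, and let $u\ne u'$ be left vertices. If the edges $uv$ and $u'v$ are both satisfied, then $a(u)-a(u')=(u-u')v$, which determines $v$. So if $d_v$ counts the satisfied edges at $v$, then $\sum_v d_v(d_v-1)\le q(q-1)$. By convexity, the average of $d_v$ is at most $\sqrt q+1$. The instance therefore has value at most $\eta=2/\sqrt q$.

Build $\Gamma$ from this instance. Join $h$ terminals in a cycle of $h$ copies of $\Gamma$, and set $r^\beta=2K_\beta+1$ for all pairs. Every partition of the terminals is crossed by at least two copies. By Lemma 3.3 and Theorem 3.2(d) with $\theta=1/2$, (LP) has a solution of cost $hN/2$.

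In an integral solution, each $\beta$ must be raised in all copies but one, since two copies that fail to raise it form a cut of weight $2K_\beta$. By Theorem 3.2(c), the solution costs at least $(1-\eta L)L(h-1)N$. The gap is thus at least $(1-\eta L)(2-2/h)L$, and we choose $q$ so that $2\eta L^2\le\epsilon$. Proposition 3.1 gives the matching upper bounds. ■

For $B=\{1,\infty\}$ the gap is 4. So no method of rounding the joint relaxation has a better guarantee, relative to its value, than running the algorithms of [10] and [8] separately.
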